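# Unlabeled data: for generic mixing proportions, no margin is needed

Claude

*Autonomous unpublished manuscript*

*Any coincidence is always worth noticing* – Agatha Christie's Miss Marple

**Abstract.** We study semi-supervised regression with bounded labels in dimension $d\ge2$. The data come from a fixed number of mixture components, each with an $\alpha$-Hölder regression function and an $\alpha$-Hölder density bounded below on its support. The supports may touch, cross or share boundaries. In place of a margin, each mixing weight is perturbed at random by a relative amount up to $\sigma$, and the risk is averaged over this perturbation. We determine the minimax risk, up to logarithms, for all $\sigma\in[0,1]$ and all numbers $n$ and $m$ of labeled and unlabeled points. For Lipschitz boundaries and constant $\sigma>0$ it is
$$n^{-2\alpha/(2\alpha+d)}+n^{-(\alpha+1)/d}+(n+m)^{-1/d}.$$
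Supervised learners cannot beat $n^{-1/d}$. With polynomially many unlabeled points, the rate of a learner who knows the supports is attained whenever $d\le11$ or $\alpha\le1$. For each $d\ge12$ there are values of $\alpha$ for which it is unattainable even if the marginal is known. The theorem also covers fractal boundaries.

## Introduction

Singh, Nowak and Zhu [1] asked when unlabeled data let a learner match a *clairvoyant* who knows the decision sets, the regions on which the regression function is smooth. Their answer depends on a margin $\gamma$ between component boundaries. It gives no gain when $|\gamma|$ is below the spacing of the unlabeled points. Under the corrected definition in their errata [2], $\gamma=0$ as soon as two boundaries meet. Clusters that touch, or whose boundaries cross, are therefore left out.

This paper shows that the obstruction in that case is a coincidence among the mixing proportions, and it measures how much a perturbation removes. The idea is that a fixed linear relation that holds for a random combination of the component densities is likely to hold for each of them. Relations observed in the marginal then show which points lie in the same decision set, even when no path within that set joins them.

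Items 1 and 2 give the result and its context. Items 3 to 5 prove the upper bound, and item 6 proves the lower bound.

## 1) Mixtures without a margin

Fix $d\ge2$, $K\ge2$, $\alpha>0$, $\kappa\in(0,1]$ and a constant $A$. Put $\mathcal X=[0,1)^d$, $D=d-\kappa$ and $s=\lceil\alpha\rceil-1$. Let $\mathcal H(A)$ be the set of functions on $\mathcal X$ whose derivatives of orders $0,\dots,s$ are bounded by $A$, and whose derivatives of order $s$ are $(\alpha-s)$-Hölder with constant $A$. A set *cuts* a cube if the cube meets both the set and its complement.

A *configuration* specifies, for each $k\le K$:

- a Borel set $C_k$ of volume at least $1/A$ that cuts at most $Ar^{-D}$ dyadic cubes of side $r$, for every dyadic $r\le1$;
- an intensity $q_k\in\mathcal H(A)$ with $q_k\ge1/A$;
- a conditional law of $Y\in[0,1]$ given $x\in\mathcal X$, with mean $f_k\in\mathcal H(A)$.

No condition relates different components. The regions between two Lipschitz graphs used in [1] have $\kappa=1$, whatever their widths and relative positions.

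After the configuration is fixed, weights $a_1,\dots,a_K$ are drawn independently and uniformly from $[1,1+\sigma]$. The marginal density is
$$p=\frac1Z\sum_ka_kw_k,\qquad w_k=q_k1_{C_k},$$
where $Z\in[A^{-2},2KA]$ normalizes it. A point from component $k$ receives its label from the $k$th conditional law.

The *type* of $x$ is $S(x)=\{k:x\in C_k\}$, and the decision sets are the sets of constant type. On the set of type $S\ne\emptyset$, the regression function $f$ equals
$$f_S=\frac{\sum_{k\in S}a_kq_kf_k}{\sum_{k\in S}a_kq_k}.$$

Given the weights, the learner receives $n$ labeled and $m$ unlabeled independent observations. Define
$$\mathcal R(n,m,\sigma)=\inf_{\hat f}\ \sup_{\text{configurations}}\ \mathbb E\int(\hat f-f)^2p,$$
where the expectation includes the weights. Taking $\sigma=0$ gives the ordinary minimax risk.

Below, $L=\log n$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,K,\alpha,\kappa,A$.

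**Theorem 1.** *There is $A_0(d)$ such that the following holds for $A\ge A_0(d)$. For $n\ge3$, $m\ge0$ and $\sigma\in[0,1]$, let*
$$\Gamma=n^{-\kappa/d}\min\Big\{1,\ \big(n^{-\alpha/d}/\sigma\big)^{\min(1,D/\alpha)}\Big\},$$
*where the outer minimum is $1$ if $\sigma=0$, and let*
$$\psi=n^{-2\alpha/(2\alpha+d)}+\Gamma+(n+m\sigma^2)^{-\kappa/d}.$$
*Then*
$$c\,\psi\le\mathcal R(n,m,\sigma)\le CL^5\psi .$$
*The learner that attains the upper bound does not use $\kappa$ or $\sigma$. The first two terms of $\psi$ remain lower bounds if $p$ and the weights are revealed. For $\kappa=1$, the lower bound holds even if every $C_k$ is a region between two Lipschitz graphs.*

The first term is the clairvoyant rate. The third is the cost of locating the boundaries. The second is the cost of deciding which component owns a region whose boundary is already known.

The table gives the rates, without logarithms, when $\kappa=1$ and $1/d<2\alpha/(2\alpha+d)$.

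| Setting | Minimax rate |
|---|---|
| No unlabeled data, any $\sigma$ | $n^{-1/d}$ |
| $\sigma=0$, any $m$ | $n^{-1/d}$ |
| $\sigma=1$ | $n^{-2\alpha/(2\alpha+d)}+n^{-(\alpha+1)/d}+(n+m)^{-1/d}$ |
| $\sigma=1$, marginal known | $n^{-2\alpha/(2\alpha+d)}+n^{-(\alpha+1)/d}$ |
| Decision sets known | $n^{-2\alpha/(2\alpha+d)}$ |

Three consequences follow in this setting.

- Unlabeled data give a polynomial gain exactly when $\sigma$ exceeds both $n^{-\alpha/d}$ and $\sqrt{n/m}$ by a polynomial factor. A vanishing perturbation is therefore enough.
- For $\sigma=1$, the clairvoyant exponent is attainable exactly when $2\alpha^2-(d-2)\alpha+d\ge0$. This holds if $d\le11$ or $\alpha\le1$. It fails for all $d\ge12$ when $2<\alpha<3$.
- When that exponent is attainable, $m\asymp n^{2\alpha d/(2\alpha+d)}$ is necessary and sufficient, up to logarithms.

The upper bound also gives a statement about fixed distributions.

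**Corollary 1.** *There is a learner such that, for every configuration and Lebesgue-almost every $a\in[1,2]^K$, its risk with $m\ge n^{d/\kappa}$ is*
$$O\Big(L^7\big(n^{-2\alpha/(2\alpha+d)}+n^{-(\alpha+\kappa)/d}\big)\Big).$$
*The implied constant may depend on the configuration and on $a$.*

The proofs use the identity
$$\Gamma=\frac1n\max_{n^{-1/d}\le\rho\le1}\rho^{-D}\min\{1,\rho^\alpha/\sigma\}.\tag{1}$$
To check it, note that the maximum is attained at $\rho=n^{-1/d}$ or at $\rho=\sigma^{1/\alpha}$.

## 2) Relation to earlier work

The closest work is [1, 2]. It requires $|\gamma|\gtrsim m^{-1/d}$, and its bound adds $nm^{-1/d}$ to the clairvoyant risk, both up to logarithms.

Other nonparametric analyses assume that the labels follow high-density clusters [3] or a density-sensitive metric [4, 5]. A second line of work identifies or approximates the components from the marginal and then uses labels to name them [6, 7]. In the present model, different labels need not be separated by a low-density region, and the components need not be identifiable.

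Göpfert et al. [8] point out that the gains in [1] need either a class that changes with the sample sizes or a margin bounded away from zero. For $\sigma=1$ our model needs neither, at the price of averaging over the proportions.

This averaging is a form of smoothed analysis [9]. It also expresses the proposal of Schölkopf et al. [10] that unlabeled data can help when the law of a cause is chosen independently of the mechanism that generates the features. Janzing and Schölkopf [11] establish such a gain for interpolating monotone functions of one variable. Excluding special proportions is also known to give identifiability for mixtures of shifted symmetric laws [12].

The proof borrows four devices: Freivalds' random check of linear identities [13], Lepski's bandwidth rule [14], maximal-volume bases [15], and the description of a sequence by the mistakes of an online predictor [16].

## 3) Density estimates at landmark points

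In items 3 and 4, assume $m\ge n$ and $\sigma>0$. The learner draws its own *landmarks* $U_1,\dots,U_n$, independent and uniform on $\mathcal X$. Unlike the observations, these are independent of the weights.

We use the randomness of the weights through one inequality. If $b\in\mathbb R^K$ is fixed and nonzero, conditioning on all weights but one gives
$$\mathbb P\Big(\Big|\sum_ka_kb_k\Big|\le t\Big)\le\frac{2t}{\sigma\|b\|_\infty}.\tag{2}$$

**Levels.** For $j\ge0$, put
$$\rho_j=2^{-j},\qquad t_j=\rho_j^\alpha,\qquad u_j=\min\{1,t_j/\sigma\}.$$
Let $\delta_j$ be the smallest integer power of two with $m\delta_j^dt_j^2\ge L$. Then $\delta_0\le1$ and $\delta_j\le\delta_{j+1}\lesssim\delta_j$.

Let $J$ be the largest $j$ with $\rho_j\ge n^{-1/d}$ and $\delta_j\le\rho_j$. We use the levels $0,\dots,J$, and $J\le\log_2n$. Since $2\kappa/d\le1$,
$$u_j\delta_j^\kappa\le(t_j/\sigma)^{2\kappa/d}\delta_j^\kappa\lesssim\Big(\frac{L}{m\sigma^2}\Big)^{\kappa/d}.\tag{3}$$

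Let $B_j(x)\subseteq Q_j(x)$ be the dyadic cubes of sides $\delta_j$ and $\rho_j$ that contain $x$. Call a cube *cut* if some $C_k$ cuts it, and call $x$ *$j$-clean* if $B_j(x)$ is not cut. A $j$-clean point is clean at all lower levels. The points that are not $j$-clean have volume at most $KA\delta_j^\kappa$.

**Estimates.** Let $M$ be the dimension of the space of polynomials of degree at most $s$. Write $\Pi_jv(x)$ for the value at $x$ of the $L^2(B_j(x))$ projection of $v$ onto this space. Then
$$\Pi_jv(x)=\int G_j(x,y)v(y)\,dy,\qquad |G_j(x,y)|\le C\delta_j^{-d}1_{B_j(x)}(y).$$
Let $\hat p_j(x)$ be the average of $G_j(x,\cdot)$ over the unlabeled sample.

The summands have size and variance $O(\delta_j^{-d})$, and $L/(m\delta_j^d)\le t_j^2\le1$. Bernstein's inequality and a union bound therefore control all the deviations at the landmarks. Also, Taylor approximation gives $|\Pi_jv-v|\lesssim\delta_j^\alpha\le t_j$ for $v\in\mathcal H(C)$.

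Hence there are a constant $C_1=C_1(d,K,\alpha,A)$ and an event $\Omega$ of probability at least $1-1/n$ on which, for all landmarks $x$ and all $j\le J$,
$$|\hat p_j(x)-\Pi_jp(x)|\le C_1t_j,\qquad |\hat p_j(x)-p(x)|\le C_1t_j\ \text{ if $x$ is $j$-clean}.\tag{4}$$

Put $c_0=1/(2A(1+M))$. Call $x$ *$j$-faithful* if
$$\max_k|\Pi_jw_k(x)-w_k(x)|\le c_0+C_1t_j.$$
Taking $C_1$ large enough, every point is $0$-faithful and every $j$-clean point is $j$-faithful. Being clean or faithful depends on neither the weights nor the observations.

**Tags.** Let $\hat\ell(x)$ be the largest $j\le J$ such that
$$|\hat p_{j'}(x)-\hat p_{j''}(x)|\le2C_1t_{j'}\quad\text{for all }j'<j''\le j.$$
Let $\ell(x)$ be the largest $j\le\hat\ell(x)$ such that $x$ is faithful at all levels up to $j$. The *tag* of $x$ is $(S(x),\ell(x))$. The learner can compute $\hat\ell$, but it does not observe the tags. By (4), on $\Omega$ every $j$-clean landmark satisfies
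$$\hat\ell(x)\ge\ell(x)\ge j.\tag{5}$$

## 4) Decision set estimation

We first define a rule that predicts the tag of $x$ when it is told the tags of $U_1,\dots,U_{i-1}$. Item 5 removes the need to be told.

Fix a level $j$, a type $S$ (possibly empty) and a window length $W\in\{1,2,4,\dots\}$. Suppose that at least $W$ earlier landmarks of type $S$ lie in $Q_j(x)$, and take the $W$ most recent. Suppose also that there are coefficients $\lambda_l$ on these landmarks such that
$$\sum_l|\lambda_l|\le M,\qquad\sum_l\lambda_lP(U_l)=P(x)\quad\text{for all polynomials $P$ of degree at most $s$}.\tag{6}$$
We then call $(j,S,W)$ a *trial*, and use the solution of (6) with the least Euclidean norm. Taylor approximation on $Q_j(x)$ gives
$$\Big|v(x)-\sum_l\lambda_lv(U_l)\Big|\lesssim t_j\qquad\text{for }v\in\mathcal H(C).\tag{7}$$

The trial *succeeds* if

(i) $\hat\ell(x)\ge j$;

(ii) $\ell(U_l)\ge j$ for each of its landmarks; and

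(iii) $\big|\hat p_j(x)-\sum_l\lambda_l\hat p_j(U_l)\big|\le C_2t_j$.

The constant $C_2$ is chosen in the proof below. The rule predicts $(S,\hat\ell(x))$, where $S$ is the type of a successful trial with the largest $j$. Ties are broken in a fixed order, and $S=\emptyset$ if no trial succeeds.

**Lemma 1.** *Let $N$ be the number of indices $i\le n$ at which this rule, given the true earlier tags, mispredicts the tag of $U_i$. For every configuration,*
$$\frac{\mathbb EN}{n}\lesssim L^4\Big(\Gamma+(m\sigma^2)^{-\kappa/d}\Big).$$

*Proof.* In the first three steps, condition on the landmarks and write $x=U_i$. The list of trials and their coefficients depend only on the landmarks and their types. They are now fixed, while the weights keep their original distribution.

**1. The level is rarely wrong.** Suppose that $\Omega$ holds and $\ell(x)\ne\hat\ell(x)$. Let $j_1$ be the first level at which $x$ is not faithful, and $j_0$ the first at which it is not clean. Neither depends on the weights, and $j_0\le j_1\le\hat\ell(x)$.

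If $j_0\ge1$, compare the estimates at levels $j_0-1$ and $j_1$. By (4) and the definition of $\hat\ell$,
$$\Big|\sum_ka_k\big(\Pi_{j_1}w_k(x)-w_k(x)\big)\Big|=Z\,|\Pi_{j_1}p(x)-p(x)|\lesssim t_{j_0}.$$
Some coefficient on the left exceeds $c_0$ in absolute value. By (2), the event has probability $O(u_{j_0})$. The same bound is trivial if $j_0=0$, since $u_0=1$. Integrating over $x$ gives
$$\mathbb P\big(\Omega,\ \ell(U_i)\ne\hat\ell(U_i)\big)\lesssim\sum_{j\le J}u_j\delta_j^\kappa.\tag{8}$$

**2. Sound trials succeed.** Call a trial at level $j$ *sound* if its type is $S(x)$ and if $x$ and all its landmarks are $j$-clean. On $\Omega$, such a trial satisfies (i) and (ii) by (5).

At all its points, $p$ agrees with the single function $Z^{-1}\sum_{k\in S(x)}a_kq_k\in\mathcal H(C)$. Thus (4) and (7) give (iii), provided $C_2=C_2(d,K,\alpha,A)$ is large enough.

**3. Trials of the wrong type rarely succeed.** Fix a trial $(j,S,W)$ with $S\ne S(x)$. Consider the event that it succeeds, $\Omega$ holds and $\ell(x)=\hat\ell(x)$. This event is empty unless $x$ and all the trial's landmarks are $j$-faithful, so assume that they are. Put
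$$b_k=\Pi_jw_k(x)-\sum_l\lambda_l\Pi_jw_k(U_l).$$
On the event, (iii) and (4) imply $|\sum_ka_kb_k|\lesssim t_j$.

Choose $k$ in exactly one of $S$ and $S(x)$. Then $w_k(x)-\sum_l\lambda_lw_k(U_l)$ equals either $q_k(x)$ or $-\sum_l\lambda_lq_k(U_l)$. By (7), its absolute value is at least $1/A-Ct_j$. Faithfulness now gives
$$|b_k|\ge\frac1A-(1+M)c_0-Ct_j=\frac1{2A}-Ct_j.$$
If the right side is at least $1/(4A)$, then (2) bounds the probability of the event by $Cu_j$. Otherwise $t_j$ is bounded below, and the same bound is trivial.

**4. Counting mistakes.** Let $F_{i,j}$ be the event that $U_i$ has no sound trial at level $j$. Let $F_{i,J+1}$ be the sure event.

Suppose that $\Omega$ holds, the level of $U_i$ is predicted correctly, and its type is not. If no trial succeeds, step 2 shows that $F_{i,0}$ holds. Otherwise a wrong trial succeeds at the highest successful level $j$. Then $F_{i,j+1}$ holds by step 2. Moreover $Q_j(U_i)$ is cut, because it contains points of two types.

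There are $O(L)$ trials per level. By (8) and step 3,
$$\mathbb EN\lesssim1+n\sum_{j\le J}u_j\delta_j^\kappa+\sum_i\mathbb P(F_{i,0})+L\sum_{j\le J}u_j\sum_i\mathbb P\big(F_{i,j+1},\ Q_j(U_i)\text{ cut}\big).$$

We use Proposition 1, stated below. Applied to $Q=\mathcal X$, it gives $\sum_i\mathbb P(F_{i,0})\lesssim L(1+n\delta_0^\kappa)$. For $j<J$, apply it to the $O(\rho_j^{-D})$ children of the cut cubes of side $\rho_j$. This bounds the last inner sum by $CL(\rho_j^{-D}+n\delta_j^\kappa)$.

For $j=J$, that sum is at most $Cn\rho_J^\kappa$. By maximality of $J$, either $\rho_J<2n^{-1/d}$ or $\rho_J\lesssim\delta_J$. In both cases $n\rho_J^\kappa\lesssim\rho_J^{-D}+n\delta_J^\kappa$. Since $u_0=\rho_0=1$, we obtain
$$\frac{\mathbb EN}n\lesssim L^2\sum_{j\le J}u_j\Big(\frac{\rho_j^{-D}}n+\delta_j^\kappa\Big).$$
The lemma follows from (1), (3) and $J\lesssim L$. ∎

**Proposition 1 (Supply of sound trials).** *Let $Q$ be a dyadic cube of side $\rho_j$, and let $v_Q$ be the volume of its points that are not $j$-clean. Then*
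$$\sum_{i\le n}\mathbb P(U_i\in Q,\ F_{i,j})\lesssim L(1+nv_Q).$$

*Proof.* Among any finite collection of points, at most $M$ cannot be reproduced from the others as in (6). To see this, represent each point by its vector of monomials in $\mathbb R^M$. From these vectors, choose a basis of their span with maximal volume. By Cramer's rule, each remaining vector is a combination of the basis with coefficients in $[-1,1]$.

Now condition on which landmarks lie in $Q$, on their types, and on which are $j$-clean. For each type, list its landmarks in $Q$ in order of arrival. Those that are not clean split the clean ones into runs. Under the conditioning, the landmarks in a run are independent and identically distributed.

Consider the landmark in position $\nu\ge2$ of a run. Let $W$ be the largest power of two with $W\le\nu-1$. By exchangeability, the probability that it cannot be reproduced from its $W$ predecessors is at most $M/(W+1)\le2M/\nu$. If it can be reproduced, it has a sound trial.

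Each run therefore contributes $O(L)$ failures in expectation. If $H$ landmarks in $Q$ are not clean, there are at most $2^K+H$ runs. We count those $H$ landmarks as failures too, and use $\mathbb EH=nv_Q$. ∎

When $m\sigma^2\le n$, a second rule suffices. It uses no unlabeled data, and its tags are just types. Among the dyadic cubes around $x$ of side at least $n^{-1/d}$, find the smallest that contains an earlier landmark. Predict the type of the latest landmark in it.

**Lemma 2.** *The second rule makes $O(n^{1-\kappa/d})$ mistakes in expectation.*

*Proof.* Apart from the first landmark, a mistake at $U_i$ requires the selected cube to be cut. The cut cubes of the smallest permitted side contain $O(n^{1-\kappa/d})$ landmarks in expectation. If the selected cube is larger, then $U_i$ is the first landmark in one of its children. The number of such children is at most $C\sum_\rho\rho^{-D}\lesssim n^{D/d}$, where the sum is over dyadic $\rho\ge n^{-1/d}$. ∎

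## 5) Performance of the semi-supervised learner

We use the standard bound for the progressive mixture rule [17]. Suppose that $Y\in[0,1]$. Let $\mathcal F$ be a finite family of $[0,1]$-valued functions, with positive weights $\pi(g)$ of sum at most one. From $n$ labeled points, the rule produces $\hat f$ with
$$\mathbb E\|\hat f-f\|^2_{L^2(p)}\le\min_{g\in\mathcal F}\Big\{\|g-f\|^2_{L^2(p)}+\frac{2\log(1/\pi(g))}{n+1}\Big\}.\tag{9}$$

*Proof of the upper bound in Theorem 1.* Every $f_S$ is a $[0,1]$-valued member of $\mathcal H(C)$. Let $\mathcal N$ be an $\epsilon$-net of these functions in the supremum norm, with $\epsilon=n^{-\alpha/(2\alpha+d)}$. The Kolmogorov–Tikhomirov entropy bound allows $\log|\mathcal N|\lesssim\epsilon^{-d/\alpha}=n\epsilon^2$.

A *description* consists of:

- one of the two rules (only the second if $m<n$);
- an index $i\le n$;
- a list of $e\ge0$ corrections, each naming a distinct landmark before $U_i$ and a tag for it;
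- a function $g_S\in\mathcal N$ for each type $S$.

To decode a description, run the rule along $U_1,\dots,U_{i-1}$. Give each landmark its predicted tag, unless a correction overrides it. With these tags, the rule assigns a type $h(x)$ to every $x$. The decoded function is $x\mapsto g_{h(x)}(x)$.

There are at most $T=n2^K(1+\log_2n)$ possible corrections. Hence the weights
$$\pi=\Big(2n\,2^{e+1}\,T^e\,|\mathcal N|^{2^K}\Big)^{-1}$$
sum to at most one. Given the mixing weights, the decoded family is independent of the labeled sample, so (9) applies conditionally.

Fix a rule, and let $N$ be its number of mistakes when it is given the true tags. Correcting exactly its mistakes before time $i$ reproduces the true tags, by induction, and uses at most $N$ corrections. Let $h_i$ be the resulting type predictor. Since $U_i$ is uniform and independent of $h_i$,
$$\mathbb E\min_i\operatorname{vol}\{h_i\ne S\}\le\frac1n\sum_i\mathbb P\big(h_i(U_i)\ne S(U_i)\big)\le\frac{\mathbb EN}n.$$

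Choose $g_S$ within $\epsilon$ of $f_S$ for each $S\neq\emptyset$. Since $p$ is bounded, (9) yields
$$\mathbb E\|\hat f-f\|^2_{L^2(p)}\lesssim\epsilon^2+\frac{L(1+\mathbb EN)}n.$$
Apply Lemma 1 if $m\sigma^2>n$, and Lemma 2 otherwise. Neither the family nor its weights involve $\kappa$ or $\sigma$. Averaging $\hat f$ over the landmarks gives a nonrandomized learner with no larger risk. ∎

*Proof of Corollary 1.* Take $\sigma=1$, $n_k=2^k$ and $m_k=\lceil n_k^{d/\kappa}\rceil$. Let $R_k(a)$ be the risk at these sample sizes given the weights $a$, and put $\psi_k=n_k^{-2\alpha/(2\alpha+d)}+n_k^{-(\alpha+\kappa)/d}$.

The upper bound gives $\mathbb ER_k\lesssim k^5\psi_k$. Thus $\sum_{k\ge2}R_k(a)/(k^7\psi_k)$ has finite expectation, and so is finite for almost every $a$. For $n_k\le n<n_{k+1}$, use only the first $n_k$ labeled and $m_k$ unlabeled points. ∎

## 6) Matching lower bounds

We use Le Cam's two-point argument locally, as in Assouad's lemma [18]. Consider two distributions whose marginal densities are at least $c$ on a set $E$ and whose regression functions differ by one there. Suppose that the laws of the full data have total variation distance at most $1/2$. Then, for any learner, the two expected losses on $E$ sum to at least
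$$c\operatorname{vol}(E)/4.\tag{10}$$
The total variation condition holds if the squared Hellinger distances of the individual observations sum to at most $1/4$.

**Sites and pyramids.** Start with the interval $[1/2,3/4)$. When passing from intervals of length $2^{-j}$ to length $2^{-j-1}$, keep both halves if $\lfloor(1-\kappa)(j+1)\rfloor>\lfloor(1-\kappa)j\rfloor$. Otherwise keep only the lower half. At each dyadic length $\rho\le1/4$, there are $\asymp\rho^{\kappa-1}$ intervals.

Take the dyadic cubes of side $\rho$ whose last coordinate ranges over one of these intervals. The *sites* $z_i$ are the centers of their bottom faces. There are $\asymp\rho^{-D}$ sites, and the neighborhoods $V_i=\{\|x-z_i\|_\infty<\rho/2\}$ are disjoint. For $r\le\rho/4$, writing $x=(x',x_d)$, define the pyramids
$$E_i=\{x:\ 0\le x_d-z_{i,d}<r-\|x'-z_i'\|_\infty\}.$$
Each has volume $\asymp r^d$ and lies in $\{x_d<3/4\}$.

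Any union of these pyramids cuts $O(\delta^{-D})$ dyadic cubes of side $\delta$, with a constant depending only on $d$:

- For $\delta\ge\rho$, this follows from the number of retained intervals.
- For $r\le\delta<\rho$, the count is $O(\rho^{-D})$.
- For $\delta<r$, it is $O(\rho^{-D}(r/\delta)^{d-1})$, which suffices because $d-1\le D$.

A horizontal hyperplane adds $O(\delta^{-(d-1)})$ cubes. The supports used below are therefore admissible when $A\ge A_0(d)$. For $\kappa=1$, all the pyramids stand on $\{x_d=1/2\}$, and the supports are regions between $1$-Lipschitz graphs.

*Proof of the lower bound in Theorem 1.* We treat the three terms separately. In steps 2 and 3, component 1 has label $0$ and component 2 has label $1$. Any further components have support $\{x_d\ge7/8\}$, intensity one and label $0$. Every prior on configurations is independent of the weights.

**1. The smooth term.** Take $C_k=\mathcal X$ and $q_k=1$ for all $k$, with a common Bernoulli label law. The marginal is uniform, and neither it nor the weights carry information about $f$. The classical lower bound for Hölder regression gives $cn^{-2\alpha/(2\alpha+d)}$. It follows from Assouad's lemma, using bumps of width $n^{-1/(2\alpha+d)}$ and height $cn^{-\alpha/(2\alpha+d)}$ around $1/2$.

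**2. The boundary term.** Let $r=\rho/4$ and $q_1=q_2=1$. Give each pyramid an independent uniform owner $\omega_i\in\{1,2\}$, and set
$$C_1=\{x_d<1/2\}\cup\bigcup_{\omega_i=1}E_i,\qquad C_2=\{x_d<7/8\}\setminus C_1.$$

Fix the weights and change one owner. The unnormalized marginal changes only on $E_i$, and by at most $\sigma$. Since $Z\asymp1$, the squared Hellinger distance is $O(\sigma^2r^d)$ for an unlabeled observation and $O(r^d)$ for a labeled one.

Choose $r^d\asymp1/(n+m\sigma^2)$ with a small enough constant. Summing (10) over the sites gives
$$\mathcal R\gtrsim\rho^{-D}r^d\asymp(n+m\sigma^2)^{-\kappa/d}.$$

**3. The ownership term.** Let $\rho_*$ attain the maximum in (1). If $\rho_*>n^{-1/(2\alpha+d)}$, then $\Gamma\le n^{-2\alpha/(2\alpha+d)}$ and step 1 suffices. Otherwise take a small constant $c_1$, a dyadic $\rho\in[c_1\rho_*/2,c_1\rho_*]$, and $r=c_1n^{-1/d}/8$.

Let $\varphi_i$ be a copy of a fixed smooth $[0,1]$-valued bump, rescaled to be supported in $V_i$ and equal to one where $\|x-z_i\|_\infty\le\rho/4$. In particular $\varphi_i=1$ on $E_i$. With owners as before and independent $\xi_{k,i}$ uniform on $[-1,1]$, set
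$$C_k=\{x_d<1/2\}\cup\bigcup_{\omega_i=k}E_i,\qquad q_k=1+\eta\sum_i\xi_{k,i}\varphi_i,\qquad k=1,2.$$
Here $\eta=c\rho^\alpha$, with $c$ small enough that $q_k\in\mathcal H(2)$ and $1/2\le q_k\le3/2$.

The event $|a_1-a_2|\le\eta/4$ has probability at least $\min\{1,\eta/(4\sigma)\}$. Fix such weights and a site $i$, and put $v_k=a_k(1+\eta\xi_{k,i})$.

The variables $v_1,v_2$ are independent and uniform on intervals of length at most $4\eta$. The intersection $I$ of these intervals has length at least $\eta$. So $v_1,v_2\in I$ with probability at least $1/16$. On this event, the involution
$$(v_1,v_2,\omega_i)\longmapsto(v_2,v_1,3-\omega_i)$$
preserves the prior.

It also preserves the marginal exactly. Nothing changes outside $V_i$, and inside $V_i$ we have $a_kq_k=a_k+(v_k-a_k)\varphi_i$. There are three regions to check:

- On $V_i\cap\{x_d<1/2\}$ both components are present, and their sum depends only on $v_1+v_2$.
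- On $E_i$ the unnormalized density is $v_{\omega_i}$, which the involution preserves.
- On the rest of $V_i$ the density is zero.

The regression function, however, flips between $0$ and $1$ on $E_i$. On $V_i\cap\{x_d<1/2\}$ it stays in $[1/7,6/7]$ and changes by $O(\eta)$. The squared Hellinger distance for one labeled observation is therefore
$$O(r^d+\rho^{d+2\alpha})\le\frac1{4n}$$
when $c_1$ is small. Thus (10) applies even if $p$ and the weights are revealed. Integrating over the prior and summing over the sites gives
$$\mathcal R\gtrsim\min\{1,\rho^\alpha/\sigma\}\,\rho^{-D}r^d\gtrsim\Gamma.\qquad∎$$

## 7) What remains open

The upper and lower bounds differ by a factor $\log^5n$, and the constants in the proof grow exponentially with $K$. The learner uses $K$, $\alpha$ and $A$. It aggregates exponentially many descriptions, so the theorem does not show that the rate is attainable in polynomial time. The proof also needs each component density to be bounded below on its support. Densities that vanish continuously at the boundary are not covered.
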